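# Polylogarithmically Competitive Rerouting of Fractional Submodular Flows under Strong Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an online version of the Edmonds–Giles submodular flow problem. The function constraining the flow boundary changes along a strong map sequence, as it does when supplies arrive or sinks are closed. After each change a feasible real-valued flow must be produced, and changing the flow in an arc is charged at the nonnegative cost of that arc. Consider a directed network with $n$ vertices, $m$ arcs and ratio $\Gamma$ between the largest and the smallest positive cost. For any $0<\eta\le1$, a memoryless rule keeps the flow within a factor $1+\eta$ of optimal. Its total rerouting cost is $\mathrm{O}(\eta^{-1}\log^3(nm\Gamma))$ times the largest optimal cost in the sequence, and it violates no capacity or submodular constraint. This gives an $\mathrm{O}(\log^3(nm\Gamma))$-competitive algorithm, which appears to be new even for ordinary flows. The proof follows a continuous push/relabel process. For integer data with capacities at most $C$, started from the zero flow, $\Gamma$ can be replaced by $C/\eta$. The factor $\eta^{-1}$ and one logarithm are necessary. The flows are fractional, and no deterministic algorithm with integral flows has a polylogarithmic ratio.

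## 1. Introduction

This paper concerns the reoptimization of the submodular flows of J. Edmonds and R. Giles [6]. The push/relabel algorithms of S. Fujishige and X. Zhang [8, 9] move vertex labels in one direction only. Because of this, labels can be reused when the data change monotonically. G. Gallo, M. D. Grigoriadis and R. E. Tarjan [10] showed this for maximum flows, and S. Iwata, K. Murota and M. Shigeno [13] for submodular intersection under strong maps. We ask whether, in the presence of costs, the *flow* can be reused too. When the changes are revealed one at a time, can a feasible flow be maintained at a total price comparable to that of building one optimal flow?

For nonnegative costs and real-valued flows the answer is yes. Along any strong map sequence of feasible problems we maintain $(1+\eta)$-optimal flows whose total rerouting cost is $\mathrm{O}(\eta^{-1}\log^3(nm\Gamma))$ times the largest optimal cost (Theorem 5.3). The factor does not depend on the capacities, the submodular functions or the number of changes. Exactly optimal flows can require a factor $\Omega(m)$.

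Polylogarithmic or better bounds were known in three restricted settings.

- *Metric costs without arc capacities.* For online metric matching, tree embeddings give randomized algorithms with ratios $\mathrm{O}(\log^3 n)$ [17] and $\mathrm{O}(\log^2 n)$ [1] (also see [12] for a version with reassignments).
- *Equal reassignment costs.* A. Bernstein, J. Holm and E. Rotenberg [2] maintain a bipartite matching of $n$ arriving clients with $\mathrm{O}(n\log^2 n)$ reassignments. N. Buchbinder et al. [5] extend this to a matroid constraint on the servers.
- *Violated capacities.* Competitive rerouting is possible if capacities may be exceeded by a constant factor [11] or by a factor $1+\varepsilon$ [3, 16].

For directed networks with arbitrary costs and exact capacities, we know only of polynomial ratios, such as the ratio $\mathrm{O}(m)$ obtained from convex body chasing [20]. Our theorem removes the three restrictions together. It does not supersede [1, 2, 5], which give integral solutions and save a logarithm in their special cases. Whether a randomized algorithm can attain a polylogarithmic ratio with integral flows is left open.

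Several ingredients are borrowed. Regularization is an established tool in competitive analysis [4]. The monotonicity of potentials is proved by the lattice argument of D. M. Topkis [21], and monotone prices are also central to [2, 5]. The logarithmic test function in Lemma 5.2 is modeled on estimates for elliptic equations [18]. A bound of a similar kind for electrical flows in a fixed graph is given in [19]. The main new step is to combine such an estimate with the potential function of Lemma 5.1.

## 2. Definitions and Preliminaries

We collect the facts on submodular functions that will be used (see [7]). Let $V$ be a finite set with a distinguished element $r$, the *root*. A function $f:2^V\to\mathbf R$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq V).\tag{2.1}$$
Except for the polymatroid rank functions in (3.4), all our submodular functions vanish on $\emptyset$ and on the ground set. Write $z(X)=\sum_{v\in X}z(v)$. The *base polyhedron* of $f$ is
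$$\mathrm B(f)=\{z\in\mathbf R^V\mid z(V)=0,\ z(X)\le f(X)\ \text{for all }X\subseteq V\}.\tag{2.2}$$

A *potential* is a vector $p\in\mathbf R^V$. Its *level sets* are the sets $\{p\ge\lambda\}=\{v\mid p(v)\ge\lambda\}$. Put
$$\hat f(p)=\int_{-\infty}^{\infty}f(\{p\ge\lambda\})\,d\lambda.\tag{2.3}$$

**Lemma 2.1** (see [7]): *We have $\max\{\langle p,z\rangle\mid z\in\mathrm B(f)\}=\hat f(p)$. A base $z$ attains the maximum if and only if $z(X)=f(X)$ for every level set $X$ of $p$.* □

For an arc $a$ of a directed graph on $V$, let $\partial^+a$ be its tail and $\partial^-a$ its head. The *boundary* $\partial\varphi(v)$ of a flow $\varphi$ is the flow leaving $v$ minus the flow entering $v$. Thus
$$\langle y,\partial\varphi\rangle=\sum_a\varphi(a)\bigl(y(\partial^+a)-y(\partial^-a)\bigr)\qquad(y\in\mathbf R^V).\tag{2.4}$$
For capacities $c\ge0$, the *cut function* $\kappa(X)$ is the total capacity of the arcs entering $X$.

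**Lemma 2.2** (see [7]): *The cut function is submodular, and $\mathrm B(\kappa)=\{-\partial\varphi\mid0\le\varphi\le c\}$. For submodular $f,f'$ we have $\mathrm B(f)+\mathrm B(f')=\mathrm B(f+f')$.* □

**Definition 2.3:** For submodular $f,f'$ we write $f\preceq f'$ if
$$f(Y)-f(X)\le f'(Y)-f'(X)\quad\text{whenever }X\subseteq Y\subseteq V,\ r\notin Y-X.\tag{2.5}$$
A sequence $f_0\preceq f_1\preceq\cdots\preceq f_T$ is called a *strong map sequence*.

This is the usual strong map inequality, imposed on all elements but the root. The root absorbs the change. We denote componentwise maximum and minimum by $\vee$ and $\wedge$.

**Lemma 2.4:** *If $f\preceq f'$ and $p(r)=p'(r)$, then*
$$\hat f(p\vee p')+\hat f'(p\wedge p')\le\hat f(p)+\hat f'(p').\tag{2.6}$$

Proof: Put $X=\{p\ge\lambda\}$ and $Y=\{p'\ge\lambda\}$. Since $r\notin Y-X$,
$$f(X\cup Y)-f(X)\le f(Y)-f(X\cap Y)\le f'(Y)-f'(X\cap Y).$$
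Integrate over $\lambda$. □

## 3. The Online Problem and the Optimality Condition

Let $G=(V,A)$ be a directed graph with $|V|=n\ge2$ and $|A|=m\ge1$. It has capacities $c:A\to\mathbf R_+$ and costs $\gamma:A\to\mathbf R_+$, not all zero. Let $\Gamma$ be the ratio of the largest cost to the smallest positive cost, and put $\|\xi\|_\gamma=\sum_a\gamma(a)|\xi(a)|$.

A strong map sequence $f_0,\dots,f_T$ with $T\ge1$ is revealed one term at a time. The problem at time $t$ is
$$(\mathrm P_t)\qquad\text{Minimize }\ \|\varphi\|_\gamma\tag{3.1}$$
$$\text{subject to }\ 0\le\varphi\le c,\quad\partial\varphi\in\mathrm B(f_t).\tag{3.2}$$
We assume that every $(\mathrm P_t)$ is feasible and denote its optimal value by $\mathrm{OPT}_t$. An *online algorithm* outputs a feasible flow $\varphi_t\in\mathbf R^A$ of $(\mathrm P_t)$ before it sees $f_{t+1}$. Its *rerouting cost* is
$$\sum_{t=1}^T\|\varphi_t-\varphi_{t-1}\|_\gamma.\tag{3.3}$$
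Given an initial feasible flow, the algorithm is *$\beta$-competitive* if (3.3) is at most $\beta$ times the rerouting cost of every sequence of feasible flows with the same initial flow.

If $f_t(X)=b_t(X)$ is modular, then (2.5) says that the supplies $b_t(v)$ $(v\ne r)$ are nondecreasing. This is the ordinary minimum-cost flow problem with arriving supplies and sink $r$.

For a second example, let $r$ be isolated. Let $\rho_t^+,\rho_t^-$ be polymatroid rank functions on disjoint sets $V^+,V^-\subseteq V-\{r\}$, and put
$$f_t(X)=\begin{cases}\rho_t^+(X\cap V^+)&(r\notin X)\\ \rho_t^+(X\cap V^+)-\rho_t^+(V^+)+\rho_t^-(V^--X)&(r\in X).\end{cases}\tag{3.4}$$
A feasible flow carries a base of $\rho_t^+$ to an independent vector of $\rho_t^-$. Condition (2.5) holds if the set functions $\rho_t^+-\rho_{t-1}^+$ and $\rho_{t-1}^--\rho_t^-$ are nondecreasing. This includes the fractional independent assignment problem with arriving clients and arbitrary nonnegative costs.

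**Removing the capacities.** Subdivide each arc $a$ of positive cost. Give the first half capacity $c(a)$ and cost $0$. Give the second half, again called $a$, infinite capacity and cost $\gamma(a)$. Let $W$ be the new vertex set, so $|W|\le n+m$. Let $E$ be the set of arcs of positive cost, and let $\kappa$ be the cut function of all the other arcs. Define
$$g_t(X)=f_t(X\cap V)+\kappa(X)\qquad(X\subseteq W).\tag{3.5}$$
By Lemma 2.2, a vector $x\in\mathbf R_+^E$ is the restriction of a feasible flow of $(\mathrm P_t)$ if and only if $\partial x\in\mathrm B(g_t)$.

Define $g_s$ for real $s\in[0,T]$ by linear interpolation between consecutive integers. Each $g_s$ is submodular, and $g_s\preceq g_{s'}$ for $s\le s'$.

**A convex cost.** For an integer $k\ge2$ put $\pi(e)=e^{1+1/k}/(1+1/k)$, and consider
$$(\mathrm Q_s)\qquad\text{Minimize }\ R(x)=\sum_{a\in E}\pi(\gamma(a)x(a))\quad\text{subject to }\ x\ge0,\ \partial x\in\mathrm B(g_s).\tag{3.6}$$
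Interpolating feasible flows shows that $(\mathrm Q_s)$ is feasible. Since $R$ is strictly convex and coercive, there is a unique optimal solution $x_s$.

For a potential $p$ on $W$ define the *tension* $\tau_p(a)=p(\partial^-a)-p(\partial^+a)$. With $\lambda_+=\max(\lambda,0)$, put
$$D_s(p)=\hat g_s(p)+\frac1{k+1}\sum_{a\in E}\Bigl(\frac{\tau_p(a)_+}{\gamma(a)}\Bigr)^{k+1}.\tag{3.7}$$
This function is convex in $p$ and continuous in $(s,p)$.

**Theorem 3.1:** *The function $D_s$ has a minimizer. A potential $p$ minimizes $D_s$ if and only if*
$$\gamma(a)x_s(a)=\bigl(\tau_p(a)_+/\gamma(a)\bigr)^k\qquad(a\in E),\tag{3.8}$$
$$\partial x_s(X)=g_s(X)\qquad\text{for every level set }X\text{ of }p.\tag{3.9}$$

Proof: For $e\ge0$, Young's inequality gives $\pi(e)+\lambda_+^{k+1}/(k+1)\ge e\lambda$, with equality exactly when $e=\lambda_+^k$. By (2.4) and Lemma 2.1,
$$R(x_s)+D_s(p)\ge\sum_{a\in E}x_s(a)\tau_p(a)+\hat g_s(p)=\hat g_s(p)-\langle p,\partial x_s\rangle\ge0.$$
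Equality holds throughout if and only if (3.8) and (3.9) hold. It remains to find one such $p$.

The flow $x_s$ minimizes the linear cost $\gamma'=\nabla R(x_s)$ over the feasible set of $(\mathrm Q_s)$, where $\gamma'(a)=\gamma(a)(\gamma(a)x_s(a))^{1/k}$. By linear programming duality there is a potential $p$ with the following properties: $\tau_p(a)\le\gamma'(a)$ for all $a$, equality holds when $x_s(a)>0$, and $\partial x_s$ maximizes $\langle p,\cdot\rangle$ over $\mathrm B(g_s)$. These are (3.8) and (3.9). □

## 4. A Continuous Push/Relabel Framework

The algorithm solves the convex problem afresh at each time.

**Algorithm Online Submodular Flow**

**Input:** $G$, $c$, $\gamma$, a number $\eta\in(0,1]$, and $f_0,f_1,\dots$ given one at a time.

**Output:** A feasible flow $\varphi_t$ of $(\mathrm P_t)$ for each $t$.

**Step 0:** Put $N\leftarrow17(n+m)^3\Gamma$ and $k\leftarrow\lceil\eta^{-1}\log_2N\rceil$.

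**Step 1:** On receiving $f_t$, output a feasible flow $\varphi_t$ of $(\mathrm P_t)$ that minimizes $\sum_{a\in A}(\gamma(a)\varphi(a))^{1+1/k}$.

(End)

The restriction of $\varphi_t$ to $E$ is $x_t$. Any larger value of $N$ would also serve. Hence, given bounds on $n$, $m$ and $\Gamma$, arcs that cannot yet carry flow need not be known in advance. Step 1 is implemented in Section 6.

**Lemma 4.1:** *For every $t$ we have $\|\varphi_t\|_\gamma\le(1+\eta)\mathrm{OPT}_t$.*

Proof: Let $e=(\gamma(a)\varphi_t(a))_{a\in A}$, and let $e^*$ be the corresponding vector for an optimal flow. By Hölder's inequality and the choice of $\varphi_t$,
$$\|e\|_1\le m^{1/(k+1)}\|e\|_{1+1/k}\le m^{1/(k+1)}\|e^*\|_{1+1/k}\le m^{1/k}\|e^*\|_1.$$
Finally, $m^{1/k}\le2^\eta\le1+\eta$. □

To bound the rerouting cost we join $x_0,\dots,x_T$ by a curve along which potentials only decrease. This curve is used in the analysis alone.

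If every $\mathrm{OPT}_t$ is zero, then so is the rerouting cost. Otherwise we rescale $\gamma$, and then $c$ and the $f_t$ together, so that
$$8\le\gamma(a)\le8\Gamma\quad(a\in E),\qquad\max_t\mathrm{OPT}_t=1.\tag{4.1}$$
The algorithm commutes with these scalings, and we assume (4.1) up to Theorem 5.3.

By interpolation, each $(\mathrm Q_s)$ has a feasible solution $x$ with $\|x\|_\gamma\le1$. Hence $\sum_a(\gamma(a)x_s(a))^{1+1/k}\le1$. By (3.8), every minimizer $p$ of $D_s$ therefore satisfies
$$\tau_p(a)\le\gamma(a)\le8\Gamma\quad(a\in E),\qquad\sum_{a\in E}x_s(a)\tau_p(a)\le1.\tag{4.2}$$
All terms of the last sum are nonnegative.

Put $P=8(n+m)\Gamma$. Let $\mathcal P_s$ be the set of minimizers $p$ of $D_s$ with $p(r)=0$ and $|p(v)|\le P$ for all $v$.

**Lemma 4.2:** *The set $\mathcal P_s$ is nonempty, compact and convex, and it has a greatest element $p_s$. If $s\le s'$, then $p_s\ge p_{s'}$.*

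Proof: Take any minimizer of $D_s$, and suppose that two consecutive values of it differ by more than $8\Gamma$. By (4.2), every arc of $E$ across this gap has negative tension. Shrinking the gap to $8\Gamma$ keeps these tensions negative. It changes no other tension and no level set, so (3.8) and (3.9) are preserved. After shrinking all such gaps and adding a constant, we obtain a member of $\mathcal P_s$. Compactness and convexity are clear.

Let $s\le s'$, $p\in\mathcal P_s$ and $p'\in\mathcal P_{s'}$. On each arc, the tensions of $p\vee p'$ and $p\wedge p'$ lie between those of $p$ and $p'$ and have the same sum. Convexity of the arc terms in (3.7) and Lemma 2.4 give
$$D_s(p\vee p')+D_{s'}(p\wedge p')\le D_s(p)+D_{s'}(p').$$
Hence $p\vee p'\in\mathcal P_s$. For $s=s'$ this shows that a member of $\mathcal P_s$ with maximum coordinate sum is the greatest element. For $s<s'$ it gives $p_s\vee p_{s'}\le p_s$. □

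**Lemma 4.3:** *There are a number $\Theta\le N/m$ and Lipschitz functions $s(\theta)$, $p^\theta$ of $\theta\in[0,\Theta]$ such that:*

(a) *$s(\theta)$ is nondecreasing, $s(0)=0$ and $s(\Theta)=T$;*

(b) *$p^\theta\in\mathcal P_{s(\theta)}$;*

(c) *each coordinate of $p^\theta$ is nonincreasing and 1-Lipschitz.*

Proof: By Lemma 4.2 the one-sided limits $p_{s-}$ and $p_{s+}$ exist, where we put $p_{0-}=p_0$ and $p_{T+}=p_T$. They belong to $\mathcal P_s$ by continuity of $D$. Since $p_{s-}\ge p_s$ and $p_s$ is greatest, $p_{s-}=p_s$.

Consider all pairs $(s,p)$ with $p$ on the segment from $p_s$ to $p_{s+}$. By convexity, $p\in\mathcal P_s$. These pairs form a chain along which $s$ is nondecreasing and $p$ is nonincreasing. Assign to each pair the number
$$\theta=s/T+\sum_{v\in W}(p_0(v)-p(v)).$$
On the pairs $(s,p_s)$ this is a strictly increasing, left-continuous function of $s$, and the segments fill its jumps. So $\theta$ maps the chain bijectively onto an interval $[0,\Theta]$, with
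$$\Theta\le1+2P(n+m)\le N/m.$$
For any two pairs in the chain, $|\theta-\theta'|=|s-s'|/T+\|p-p'\|_1$. The inverse map thus has the required properties. □

From now on write $p=p^\theta$, $\tau=\tau_p$ and $x=x_{s(\theta)}$, and let a dot denote differentiation in $\theta$. By (3.8), $x$ is Lipschitz in $\theta$. We call
$$u(v)=-\dot p(v)\in[0,1]$$
the *relabeling rate* of $v$.

A point $\theta\in(0,\Theta)$ is *regular* if $p$ and all the functions $g_{s(\theta)}(X)$ are differentiable there, and $p(v)=p(w)$ implies $u(v)=u(w)$. Almost every $\theta$ is regular. Indeed, Lipschitz functions are differentiable almost everywhere, and the zeros of $p(v)-p(w)$ with nonzero derivative are isolated, hence countable.

Put $E_+=\{a\in E\mid\tau(a)>0\}$. Differentiating (3.8) at a regular point gives
$$\dot x(a)=\frac{k\,x(a)}{\tau(a)}\bigl(u(\partial^+a)-u(\partial^-a)\bigr)\qquad(a\in E_+),\tag{4.3}$$
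and $x(a)=\dot x(a)=0$ for $a\notin E_+$. Thus flow is pushed away from the end that is being relabeled faster.

A *block* is a maximal set of vertices of equal potential. At a regular point $u$ is constant on each block.

**Lemma 4.4:** *Let $\theta$ be regular. If $y\in\mathbf R_+^W$ is constant on each block and $y(r)=0$, then $\langle y,\partial\dot x\rangle\ge0$.*

Proof: Fix a level set $X$ of $p^\theta$. The function
$$\theta'\mapsto g_{s(\theta')}(X)-\partial x_{s(\theta')}(X)$$
is nonnegative, and it vanishes at $\theta$ by (3.9). Its derivative at $\theta$ is therefore zero.

Each block is a difference $Y-X$ of level sets $X\subseteq Y$. If it does not contain $r$, then by (2.5)
$$\partial\dot x(Y-X)=\frac{d}{d\theta}\bigl(g_{s(\theta)}(Y)-g_{s(\theta)}(X)\bigr)\ge0.$$
Multiply by the value of $y$ on the block and sum. The block of $r$ contributes zero. □

## 5. The Amount of Rerouting

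We now bound $\int_0^\Theta\|\dot x\|_\gamma\,d\theta$. The first lemma controls a weighted sum of the relabeling rates. The second bounds the *differences* of these rates, which determine the pushes by (4.3), in terms of that sum.

Put $\Lambda=\ln(1+N)$. Since $n+m\ge3$, we have $\Lambda>6$. Define
$$\omega(\lambda)=\sqrt{1+\lambda^2},\qquad h(\lambda)=\lambda\ln\bigl(\lambda+\omega(\lambda)\bigr).\tag{5.1}$$
The function $\omega$ is convex and 1-Lipschitz. Both $h$ and $\omega-1$ are even and vanish at $0$, and $h''=\omega^{-1}+\omega^{-3}$ while $\omega''=\omega^{-3}$. Also $|h'(\lambda)|\le\ln(1+2|\lambda|)+1$ and $2P\le N$. Hence
$$h''\ge1/\omega,\qquad h\ge\omega-1\ge0,\qquad|h'|\le\Lambda+1\ \text{ on }[-P,P].\tag{5.2}$$

For an arc $a=(v,w)\in E_+$ put
$$\omega_a=\max\{\omega(p(v)),\omega(p(w))\},\qquad\sigma_a=u(v)+u(w),\qquad d_a=|u(v)-u(w)|.$$
Let $h(p)$ denote the vector $(h(p(v)))_{v\in W}$, and define
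$$\Psi=\langle h(p),\partial x\rangle,\qquad S=\langle h(p),\partial\dot x\rangle,\qquad U=\sum_{a\in E_+}\frac{x(a)\tau(a)\sigma_a}{\omega_a}.\tag{5.3}$$
The function $\Psi$ is Lipschitz in $\theta$. From (2.4), (4.2) and (5.2),
$$|\Psi|\le(\Lambda+1)\sum_{a\in E_+}x(a)\tau(a)\le\Lambda+1.\tag{5.4}$$

**Lemma 5.1:** *At every regular point, $S\ge0$ and $\dot\Psi\ge S+U/2$.*

Proof: Lemma 4.4 with $y=h(p)$ gives $S\ge0$. For $a=(v,w)\in E_+$ we have $p(v)<p(w)$. Let
$$\mu_a=\frac{h(p(w))-h(p(v))}{\tau(a)}$$
be the mean slope of $h$ between these values. By (2.4) and (4.3),
$$S=k\sum_{a=(v,w)\in E_+}x(a)\,\mu_a\,(u(w)-u(v)).\tag{5.5}$$
Differentiating $\Psi$ and using (5.5), we get
$$\begin{aligned}\dot\Psi&=S+\sum_{a=(v,w)\in E_+}x(a)\bigl[h'(p(w))u(w)-h'(p(v))u(v)\bigr]\\&=\Bigl(1+\frac1k\Bigr)S+\sum_{a=(v,w)\in E_+}x(a)\bigl[u(w)\bigl(h'(p(w))-\mu_a\bigr)+u(v)\bigl(\mu_a-h'(p(v))\bigr)\bigr].\end{aligned}\tag{5.6}$$
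By (5.2) and the convexity of $\omega$, we have $h''\ge1/\omega_a$ on $[p(v),p(w)]$. So both $h'(p(w))-\mu_a$ and $\mu_a-h'(p(v))$ are at least $\tau(a)/(2\omega_a)$. Since $u\ge0$, the last sum in (5.6) is at least $U/2$. □

This is where a power cost is needed. The factor $k$ in (4.3) is the same on every arc. The terms of unknown sign in $\dot\Psi$ therefore add up to a multiple of $S$, whose sign is given by the strong map condition.

Call $a\in E_+$ *heavy* if $\tau(a)\ge\gamma(a)/2$, and *light* otherwise. Recall that $2^{-k}\le1/N$, $\gamma(a)\ge8$ and $d_a\le1$. By (3.8) and (4.3), every light arc satisfies
$$x(a)d_a\le\frac1{8N},\qquad\gamma(a)|\dot x(a)|=k\Bigl(\frac{\tau(a)}{\gamma(a)}\Bigr)^{k-1}\frac{d_a}{\gamma(a)}\le\frac k{4N}.\tag{5.7}$$
Every heavy arc satisfies
$$\gamma(a)|\dot x(a)|\le2k\,x(a)d_a.\tag{5.8}$$

**Lemma 5.2:** *At every regular point,*
$$\sum_{a\ \mathrm{heavy}}x(a)d_a\le\frac Sk+2\Lambda U+\frac{2\Lambda}N+\frac m{8N}.\tag{5.9}$$

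Proof: Define
$$\psi(v)=\frac{\ln(1+Nu(v))}{\Lambda}\in[0,1],\qquad y(v)=\bigl(\omega(p(v))-1\bigr)\psi(v).$$
The vector $h(p)-y$ is constant on blocks, vanishes at $r$, and is nonnegative by (5.2). Lemma 4.4 gives $\langle y,\partial\dot x\rangle\le S$. By (2.4) and (4.3) this reads
$$\sum_{a\in E_+}I_a\le\frac Sk,\qquad I_a=\frac{x(a)}{\tau(a)}\,(u(v)-u(w))\,(y(v)-y(w)),\tag{5.10}$$
where $v$ and $w$ are the ends of $a$.

As $I_a$ is symmetric in $v$ and $w$, name the ends so that $\omega(p(v))=\omega_a$. Then
$$y(v)-y(w)=(\omega_a-1)\bigl(\psi(v)-\psi(w)\bigr)+\bigl(\omega(p(v))-\omega(p(w))\bigr)\psi(w).$$
The last term has absolute value at most $\tau(a)$. The mean value theorem gives
$$(u(v)-u(w))(\psi(v)-\psi(w))\ge\frac{d_a^2}{\Lambda(\sigma_a+1/N)}.$$
Consequently,
$$I_a\ge x(a)\Bigl[\frac{(\omega_a-1)\,d_a^2}{\Lambda\,\tau(a)(\sigma_a+1/N)}-d_a\Bigr].\tag{5.11}$$

For a light arc, (5.11) and (5.7) give $I_a\ge-1/(8N)$.

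For a heavy arc we have $\tau(a)\ge4$, so one of its ends has $|p|\ge2$. Thus $\omega_a\ge2$ and $\omega_a-1\ge\omega_a/2$. Apply the inequality $d_a^2/b\ge2d_a-b$ with $b=2\Lambda\tau(a)(\sigma_a+1/N)/\omega_a$. From (5.11) we obtain
$$I_a\ge x(a)d_a-\frac{2\Lambda\,x(a)\tau(a)(\sigma_a+1/N)}{\omega_a}.$$
Substitute these bounds into (5.10). Since $\omega_a\ge1$ and $\sum_ax(a)\tau(a)\le1$, we get (5.9). □

We can now prove the main result.

**Theorem 5.3:** *Let the costs be nonnegative, and let $f_0,\dots,f_T$ be a strong map sequence for which every $(\mathrm P_t)$ is feasible. For $0<\eta\le1$, Algorithm Online Submodular Flow outputs real-valued feasible flows with $\|\varphi_t\|_\gamma\le(1+\eta)\mathrm{OPT}_t$ for all $t$, and*
$$\sum_{t=1}^T\|\varphi_t-\varphi_{t-1}\|_\gamma\le20k\Lambda^2\max_t\mathrm{OPT}_t=\mathrm O\bigl(\eta^{-1}\log^3(nm\Gamma)\bigr)\max_t\mathrm{OPT}_t.\tag{5.12}$$

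Proof: The first assertion is Lemma 4.1. For the second we may assume (4.1). Lemma 5.1 gives $S/k+2\Lambda U\le4\Lambda\dot\Psi$. By (5.7)–(5.9), for almost every $\theta$,
$$\|\dot x\|_\gamma\le2k\Bigl(4\Lambda\dot\Psi+\frac{2\Lambda}N+\frac m{8N}\Bigr)+\frac{km}{4N}=k\Bigl(8\Lambda\dot\Psi+\frac{4\Lambda}N+\frac m{2N}\Bigr).$$
Integrating, and using (5.4), $m\Theta\le N$ and $\Lambda>6$, we have
$$\int_0^\Theta\|\dot x\|_\gamma\,d\theta\le k\Bigl(16\Lambda(\Lambda+1)+4\Lambda+\frac12\Bigr)\le20k\Lambda^2.$$
The curve passes through $x_0,\dots,x_T$ in this order, and the arcs outside $E$ have cost zero. Hence the integral bounds the left-hand side of (5.12). □

Since $\varphi_t$ depends only on $f_t$, the theorem also holds for a strong map sequence read backwards, for example when supplies only depart.

**Corollary 5.4:** *For real-valued flows under strong map sequences there is a deterministic $\mathrm O(\log^3(nm\Gamma))$-competitive algorithm, from any prescribed feasible initial flow $\varphi^0$.*

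Proof: Replace each arc $a$ by a copy with capacity $c(a)-\varphi^0(a)$ and a reversed copy $\bar a$ with capacity $\varphi^0(a)$, both of cost $\gamma(a)$. Replace $f_t$ by $f_t-\partial\varphi^0$, which preserves (2.5).

A feasible flow $\xi$ of the new problem gives the feasible flow $\varphi^0(a)+\xi(a)-\xi(\bar a)$ of $(\mathrm P_t)$. This map does not increase distances in $\|\cdot\|_\gamma$. The new optimal value at time $t$ is the distance from $\varphi^0$ to the feasible set of $(\mathrm P_t)$. It is zero for $t=0$, and it never exceeds the rerouting cost of a feasible sequence starting at $\varphi^0$. Apply Theorem 5.3 with $\eta=1$, taking $\xi=0$ at time $0$. □

## 6. A Refinement for Integer Data and an Implementation

For integer data we remove the dependence on $\Gamma$ by scaling the costs. We use the theorem of Edmonds and Giles [6] that a feasible problem $(\mathrm P_t)$ with integer-valued $c$ and $f_t$ has an integral optimal flow.

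**Lemma 6.1:** *If the zero flow is feasible for $(\mathrm P_0)$, then $\mathrm{OPT}_t$ is nondecreasing in $t$.*

Proof: Let $s\le t$ be integers, let $\varphi$ be optimal for $(\mathrm P_t)$, and let $\kappa$ be the cut function for the capacities $\varphi$. We apply (2.5) in two cases.

- If $r\notin X$, then $f_s(X)\ge f_0(X)\ge0$.
- If $r\in X$, then $f_s(X)\ge f_t(X)\ge\partial\varphi(X)\ge-\kappa(X)$.

Thus $0\in\mathrm B(f_s+\kappa)$. By Lemma 2.2, $(\mathrm P_s)$ has a feasible flow $\varphi'\le\varphi$. □

**Theorem 6.2:** *Suppose that $c$ and the strong map sequence are integer-valued, that $c\le C$, and that the zero flow is feasible for $(\mathrm P_0)$. For arbitrary nonnegative real costs, an online algorithm maintains real-valued feasible flows of cost at most $(1+\eta)\mathrm{OPT}_t$ with rerouting cost*
$$\mathrm O\bigl(\eta^{-1}\log^3(nmC/\eta)\bigr)\,\mathrm{OPT}_T.\tag{6.1}$$
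*In particular, for 0-1 capacities and fixed $\eta$ it is $\mathrm O(\log^3(nm))$-competitive from the zero flow.*

Proof: While $\mathrm{OPT}_t=0$, output an optimal flow. For $B$ an integer power of two, let *phase $B$* consist of the times with $B/2<\mathrm{OPT}_t\le B$. By Lemma 6.1 each phase is an interval.

In phase $B$, delete the arcs of cost greater than $B$ and add $\eta B/(8mC)$ to all other costs. Run the algorithm of Section 4 on this network with parameter $\eta/2$.

An integral optimal flow uses no deleted arc. So the modified problem is feasible, and its optimal value is at most
$$\mathrm{OPT}_t+\eta B/8\le(1+\eta/4)\mathrm{OPT}_t.$$
The output therefore costs at most $(1+\eta/2)(1+\eta/4)\mathrm{OPT}_t\le(1+\eta)\mathrm{OPT}_t$.

The modified cost ratio is at most $9mC/\eta$. By Theorem 5.3, rerouting within the phase costs $\mathrm O(\eta^{-1}\log^3(nmC/\eta))B$. Entering the phase costs at most $4B$, since both flows involved cost at most $2B$. The values of $B$ over all phases sum to less than $4\,\mathrm{OPT}_T$, which proves (6.1). Finally, every feasible sequence starting from the zero flow pays at least $\mathrm{OPT}_T$. □

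Next we reduce Step 1 to the ordinary linear-cost submodular flow problem. That problem is solvable in polynomial time with an evaluation oracle for $f_t$ (see [7]).

**Theorem 6.3:** *Let the data and $\eta$ be rational. At each time $t$ one can compute a feasible flow $\tilde\varphi_t$ of cost at most $(1+2\eta)\mathrm{OPT}_t$ by solving two linear-cost submodular flow problems. Their size is polynomial in the input size, $t$ and $1/\eta$. The rerouting cost of these flows is at most $(20k\Lambda^2+4)\max_t\mathrm{OPT}_t$.*

Proof: First solve $(\mathrm P_t)$. If $\mathrm{OPT}_t=0$, output the solution found. Otherwise scale the costs so that $\mathrm{OPT}_t=1/2$. By Lemma 4.1, $\gamma(a)\varphi_t(a)\le1$ for all $a$.

Put $K=\lceil16km^2(t+1)^4/\eta^2\rceil$. Let $\tilde\pi$ be the convex piecewise linear function on $[0,1]$ with $\tilde\pi(0)=0$ and slope $\lceil K(j/K)^{1/k}\rceil/K$ on $[(j-1)/K,j/K]$. Since $\pi'$ increases from $0$ to $1$, we have $0\le\tilde\pi-\pi\le2/K$.

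Let $\tilde\varphi_t$ minimize $\sum_a\tilde\pi(\gamma(a)\varphi(a))$ over the feasible flows with $\gamma(a)\varphi(a)\le1$ for all $a$. This is a linear-cost problem with at most $K$ parallel copies of each arc.

As $\pi''\ge1/k$ on $(0,1]$ and $\varphi_t$ minimizes $R$,
$$\frac1{2k}\sum_a\gamma(a)^2\bigl(\tilde\varphi_t(a)-\varphi_t(a)\bigr)^2\le R(\tilde\varphi_t)-R(\varphi_t)\le\frac{2m}K.$$
By the Cauchy–Schwarz inequality,
$$\|\tilde\varphi_t-\varphi_t\|_\gamma\le2m\sqrt{k/K}\le\frac{\eta\,\mathrm{OPT}_t}{(t+1)^2}.$$
Both bounds now follow from Theorem 5.3, since $2\sum_{t\ge0}(t+1)^{-2}<4$. □

## 7. Lower Bounds

Ordinary flows already limit what can be improved in Theorem 5.3. Part (a) below is the standard star example from online metric matching [14, 15, 17], and the other two parts are variations of it.

**Theorem 7.1:** *Let $q\ge2$. The following hold for ordinary flows with unit capacities, unit supplies, zero initial flow and $\Gamma\le2$.*

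(a) *On a network with $2q$ arcs, every deterministic online algorithm has competitive ratio at least $\ln q$. If its flows are integral, the ratio is at least $q$.*

(b) *On a network with $2q$ arcs, exactly optimal flows can have rerouting cost at least $(q/2)\max_t\mathrm{OPT}_t$.*

(c) *Let $0<\eta\le1/4$ and $J=\lfloor1/(4\eta)\rfloor$. On a network with $2q(J+1)$ arcs, every deterministic online algorithm that maintains $(1+\eta)$-optimal flows can be forced to pay at least $\frac14J\ln q\cdot\max_t\mathrm{OPT}_t$.*

Proof: Take a source $v_0$, the root $r$ and a set of leaves. Each leaf $w$ has an arc $(v_0,w)$ with cost in $[1,2]$ and an arc $(w,r)$ with cost $0$. First a unit supply arrives at $v_0$. A later unit supply at a leaf $w$ saturates $(w,r)$ and forces the flow in $(v_0,w)$ to zero. We then say that $w$ is *closed*.

(a) Use $q$ leaves of cost $1$. Repeatedly close an open leaf that receives the most flow from $v_0$, until one is left. The algorithm pays at least $1+\sum_{j=2}^q1/j\ge\ln q$, and at least $q$ if its flows are integral. Using the last leaf from the start costs $1$.

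(b) Use $q$ leaves with distinct costs, and close all but one in increasing order of cost. Each of the $q$ arrivals costs at least $1$, while $\mathrm{OPT}_t\le2$.

(c) Use classes $i=0,\dots,J$ of $q$ leaves each, with cost $1+4\eta i$ in class $i$. Close the classes $0,\dots,J-1$ in order. Within a class, always close an open leaf that receives the most flow.

While class $i$ is being closed, $\mathrm{OPT}_t=1+4\eta i\le2$. Each unit sent to a later class costs at least $4\eta$ more. A $(1+\eta)$-optimal flow therefore sends at least $1/2$ to class $i$. When $j$ leaves of that class are open, the next closing costs at least $1/(2j)$. The total is at least $\frac12J\ln q$, and $\max_t\mathrm{OPT}_t\le2$. □

Thus, for polynomially bounded $\Gamma$ and $\eta\ge m^{-1/2}$, the factor in Theorem 5.3 is optimal up to $\mathrm O(\log^2(nm))$.
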